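# The Exact Limit of Efficient Upper Bounds for the Worst-Case Cosine Deviation of Attributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Small perturbations can change the attribution of an input while leaving its label intact. Wang and Kong bound this change in Euclidean distance, assuming local linearity, and convert the result into a bound on cosine distance. We determine how far such cosine bounds can be improved under $\ell_\infty$ perturbations. Suppose a bound may overestimate the tangent of the worst-case angle by a factor $\alpha$ and the attack radius by a factor $\rho$. We give a closed-form curve $\rho^*(\alpha)$ such that a bound is computable in polynomial time above the curve and NP-hard to compute below it. In particular, the largest safe radius can be approximated within any factor above $\sqrt{\pi/2}$. Yet at a given radius it is NP-hard to tell whether the worst-case angle is below $1^\circ$ or above $89^\circ$. When the Euclidean deviation is at most $1-\gamma$ times the norm of the attribution, the best factor at the exact radius is $(1+o(1))/(2\sqrt{\gamma\ln(1/\gamma)})$. The lower bounds assume only $\mathrm P\ne\mathrm{NP}$ and hold for quadratic classifiers.

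## 1. Introduction

Attribution methods explain a prediction by scoring the input features. An adversary can alter these scores without altering the prediction [7, 8], so one would like to certify how far they can move. The scores are read relative to one another, which makes the angle between two attributions a natural measure of their difference [18].

Wang and Kong [19] formulate this certification problem. For a locally linear attribution $g$, they bound the Euclidean deviation by a number $T$. If $T\le\|g\|_2$, they then bound the angle by $\arcsin(T/\|g\|_2)$. They regard this step as a direct extension. They also regard finding the largest safe radius as an equivalent formulation.

We show that these three tasks have different limits under $\ell_\infty$ attacks. The Euclidean deviation and the safe radius admit constant-factor approximations, while the angle does not. Our contributions are the following.

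- We find the exact trade-off between error in the angle and error in the radius for polynomial-time upper bounds (Theorem 1).
- At the exact radius, we rule out every constant factor (Corollary 1). Under the condition $T\le(1-\gamma)\|g\|_2$ we find the optimal factor as $\gamma\to0$, including its leading constant (Theorem 2).
- The lower bounds come from a new reduction (Theorem 3). It also gives NP-hardness for a gap problem in robust statistics whose hardness was known under the Small-Set Expansion Hypothesis.

Sec. 2 reviews earlier work, and Sec. 3 defines the tightness of a bound. Sec. 4 states the results and proves Theorem 1 from auxiliary statements. Sec. 5 concludes, and Appendix A contains the remaining proofs.

## 2. Preliminaries and related works

Let $f_y$ be the logit of the predicted label at $x\in\mathbb R^d$, and let $g=g^y(x)\ne0$ be its attribution. As in [19], we work with the linearization $g^y(x+\delta)=g+H\delta$. Unmarked norms are Euclidean, and algorithms receive rational inputs.

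Throughout, $G$ is a standard normal variable. Define
$$
\mu(z)=\mathbb E\,\mathrm{sign}(G+z)=\mathrm{erf}(z/\sqrt2),\qquad
I(\mu(z))=\mathbb E[G\,\mathrm{sign}(G+z)]=\sqrt{2/\pi}\,e^{-z^2/2},
$$
and $I(\pm1)=0$. Since $dI/d\mu=-z$, the function $I$ is concave. Concavity and the Gaussian tail bound give
$$
I(\mu)\ge\sqrt{2/\pi}\,(1-|\mu|),\qquad 1-\mu(z)\le I(\mu(z))/z\quad(z>0).\tag{1}
$$
The two sides of the second inequality are asymptotic as $z\to\infty$. For $s>0$ and $z=\kappa/s$, the definitions give
$$
\mathbb E|\kappa+sG|=\kappa\,\mu(z)+s\,I(\mu(z)).\tag{2}
$$

### 2.1. Attribution robustness

The methods studied in [19] are the saliency map $\nabla f_y(x)$, input\*gradient, and integrated gradients with zero baseline [17]. That paper notes that the exact Euclidean problem is NP-hard under $\ell_\infty$ attacks and proposes two relaxations. A later paper [20] certifies the cosine similarity of smoothed attributions under $\ell_2$ attacks. Neither asks how tight an efficient bound can be.

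### 2.2. Norm maximization over a box

The worst-case Euclidean deviation is $\varepsilon\|H\|_{\infty\to2}$. Nesterov [14] approximates it within $\sqrt{\pi/2}$, and Briët, Regev and Saket [5] show that any smaller constant is NP-hard. Their theorem gives the endpoint $\alpha=1$ of our lower bound. To our knowledge, $\sqrt{\pi/2}$ was also the largest NP-hardness factor available for the angle.

The closest result with an unbounded gap is due to Hopkins and Li [13]. It concerns resilience, which measures how far deleting a small fraction of a point set can move its mean. It assumes the Small-Set Expansion Hypothesis. Related hardness results based on unentangled proofs [11] assume the Exponential Time Hypothesis.

Our algorithm combines conditioning [3, 16], threshold rounding [16], and the Hermite analysis of sign rounding (see [2]). Our reduction starts from the subspace used in [5, 10]. Its overlapping queries were suggested by the collision test of [1]. Averaging over many sample sizes is an idea of Bhattiprolu [4], who uses it to penalize sparse vectors. We use it to show that sparsity helps a vector at only a few sample sizes.

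## 3. Formulation of the tightness of an upper bound

Let $t(\varepsilon)$ be the tangent of the largest angle between $g$ and $g+H\delta$ over $\|\delta\|_\infty\le\varepsilon$. Set $t(\varepsilon)=\infty$ if some such $\delta$ has $\langle g,g+H\delta\rangle\le0$. When $t(\varepsilon)$ is finite, the worst-case cosine distance is $1-(1+t(\varepsilon)^2)^{-1/2}$. From now on, $T=\varepsilon\|H\|_{\infty\to2}$ is the exact Euclidean deviation.

**Definition 1.** For constants $\alpha,\rho\ge1$, an *$(\alpha,\rho)$-bound* is an algorithm that, given $(g,H,\varepsilon)$, outputs $U\in[0,\infty]$ with
$$
t(\varepsilon)\le U\le\alpha\,t(\rho\varepsilon).
$$

The cosine bound of [19] is not an $(\alpha,\rho)$-bound for any constants, even with the exact $T$. For $g=e_1$, $H=e_1e_1^\top$ and $0<\varepsilon<1/\rho$, it is positive while $t(\rho\varepsilon)=0$.

To separate the motion along $g$ from the motion across it, put
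$$
c=-\frac{H^\top g}{\|g\|^2},\qquad B=\frac1{\|g\|}\Big(\mathrm{Id}-\frac{gg^\top}{\|g\|^2}\Big)H .
$$
Then $t(\varepsilon)$ is finite exactly when $\varepsilon\|c\|_1<1$. In that case it is the maximum of $\|B\delta\|/(1-\langle c,\delta\rangle)$ over the box. Define
$$
\Phi(r)=\max_{\|\delta\|_\infty\le1}\big(r\|B\delta\|+\langle c,\delta\rangle\big)=\max_{\|u\|\le r}\|B^\top u+c\|_1 .
$$
Since $\Phi(r)\ge\|c\|_1$, we have for every $r>0$
$$
t(\varepsilon)<1/r\iff\varepsilon\,\Phi(r)<1.\tag{3}
$$
Thus $1/\Phi(r)$ is the supremum of the safe radii for the angle $\arctan(1/r)$. By symmetry, a worst perturbation can be taken with $\langle c,\delta\rangle\ge0$. Scaling it shows that $t(s\varepsilon)\ge s\,t(\varepsilon)$ for $s\ge1$.

## 4. The limit of upper bounds based on cosine distance

### 4.1. Bounds with a relaxed radius

Define
$$
\boxed{\ \rho^*(\alpha)=\Big(\min_{z\in\mathbb R}\Big[\mathrm{erf}(z/\sqrt2)^2+\tfrac2\pi\,\alpha^2e^{-z^2}\Big]\Big)^{-1/2}.\ }
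$$
The bracket equals $\mu^2+\alpha^2I(\mu)^2$ at $\mu=\mu(z)$. It tends to $1$ from below as $|z|\to\infty$. Hence the minimum is attained, and $\rho^*(\alpha)>1$ for every $\alpha$.

**Theorem 1.** *Fix $\alpha,\rho\ge1$.*

1. *If $\rho>\rho^*(\alpha)$, there is a deterministic polynomial-time $(\alpha,\rho)$-bound.*
2. *If $\rho<\rho^*(\alpha)$, computing an $(\alpha,\rho)$-bound is NP-hard. This holds for saliency maps of two-class quadratic classifiers that satisfy $T<\|g\|$ and whose label is constant on the box of radius $\rho\varepsilon$.*

The hard instances are exactly linear and satisfy the hypothesis of the cosine bound in [19]. Adding the label constraint does not change them.

For $\alpha=1$ the minimum is at $z=0$, because $\mu(z)\ge zI(\mu(z))$ for $z\ge0$. Table 1 lists some values.

| $\alpha$ | 1 | 1.5 | 2 | 5 |
|---|---|---|---|---|
| $\rho^*(\alpha)$ | $\sqrt{\pi/2}\approx1.253$ | 1.053 | 1.022 | 1.002 |

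*Table 1. The threshold radius factor for a given angle factor.*

### 4.2. Bounds at the exact radius

The curve never reaches $\rho=1$, which leads to the following gap.

**Corollary 1.** *For every $\eta\in(0,1/2)$, it is NP-hard to distinguish worst-case cosine distance at most $\eta$ from worst-case cosine distance at least $1-\eta$. This holds for quadratic classifiers with each of the saliency map, input\*gradient and integrated gradients.*

For the last two methods, the corollary concerns the exact attribution. A constant factor becomes possible when $T$ stays away from $\|g\|$.

**Theorem 2.** *Let $\alpha^*(\gamma)$ be the infimum of those $\alpha$ for which a polynomial-time $(\alpha,1)$-bound exists on instances with $T\le(1-\gamma)\|g\|$. If $\mathrm P\ne\mathrm{NP}$, then as $\gamma\to0$,*
$$
\alpha^*(\gamma)=\frac{1+o(1)}{2\sqrt{\gamma\ln(1/\gamma)}} .
$$

The proofs are in Appendices A.5 and A.6.

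### 4.3. Upper bound by a conditioned relaxation

Fix an integer $\ell\ge1$. Consider linear functionals $L$ on functions of degree at most $2\ell+2$ on $\{\pm1\}^d$, with $L(1)=1$ and $L(q^2)\ge0$ whenever $\deg q\le\ell+1$. For $S\subseteq[d]$ and $s\in\{\pm1\}^S$, let $\chi_s$ be the indicator of $\delta_S=s$. Define
$$
V_\ell(r)=\max_L\min_{|S|\le\ell}\Big[r\sum_{s\in\{\pm1\}^S}\sqrt{L(\chi_s)\,L(\chi_s\|B\delta\|^2)}+L(\langle c,\delta\rangle)\Big].\tag{4}
$$
Taking $L$ to be evaluation at an optimal vertex shows that $V_\ell(r)\ge\Phi(r)$.

The objective is concave in the $d^{O(\ell)}$ moments of $L$. The feasible moments lie in the unit cube and contain a ball of radius $d^{-O(\ell)}$ around those of the uniform distribution. For fixed $\ell$, the ellipsoid method therefore computes $V_\ell(r)$ to any prescribed additive accuracy in polynomial time.

The numbers $L(\chi_s)$ form a probability distribution on $s$. When $L(\chi_s)>0$, the functional $L(\chi_s\,\cdot)/L(\chi_s)$ gives $\delta$ a mean $m^s\in[-1,1]^d$ and a covariance $\Sigma^s\succeq0$, with $\Sigma^s_{ii}=1-(m^s_i)^2$. Terms with $L(\chi_s)=0$ contribute nothing, by Cauchy–Schwarz. With $P=B^\top B$, the bracket in (4) therefore equals $\mathbb E_s\,\mathrm{val}_r(m^s,\Sigma^s)$, where
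$$
\mathrm{val}_r(m,\Sigma)=r\sqrt{\|Bm\|^2+\langle P,\Sigma\rangle}+\langle c,m\rangle .
$$
Put $e(\Sigma)=\big(2\sum_{i,j}|c_ic_j|\,|\Sigma_{ij}|^{1/2}\big)^{1/2}$.

**Lemma 1.** *For every feasible $L$, some $S$ with $|S|\le\ell$ satisfies $\mathbb E_s\,e(\Sigma^s)\le\sqrt2\,\ell^{-1/8}\|c\|_1$.*

**Lemma 2.** *Let $\Sigma\succeq0$ and $\sigma_i=\sqrt{\Sigma_{ii}}$. Let $0<\lambda\le\sqrt{2/\pi}$, and let $\mu\in[-1,1]^d$ satisfy $\lambda\sigma_i\le I(\mu_i)$ for all $i$. Then for every $r>0$,*
$$
r\sqrt{\|B\mu\|^2+\lambda^2\langle P,\Sigma\rangle}+\langle c,\mu\rangle\le\Phi(r)+e(\Sigma).
$$

The proofs are in Appendices A.1 and A.2.

*Proof of Theorem 1, part 1.* Let $\beta=1/\rho^*(\alpha)$. Given a conditional pair $(m,\Sigma)$, take $\mu=\beta m$ and $\lambda=\beta/\alpha\le\sqrt{2/\pi}$. The definition of $\rho^*$ gives $\beta^2\le\beta^2m_i^2+\alpha^2I(\mu_i)^2$, which says that $\lambda\sigma_i\le I(\mu_i)$.

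Apply Lemma 2 at radius $\alpha r$. Since $\alpha\ge1$, it yields $\beta\,\mathrm{val}_r(m,\Sigma)\le\Phi(\alpha r)+e(\Sigma)$. Averaging over $s$ with the set of Lemma 1 gives
$$
\Phi(r)\le V_\ell(r)\le\rho^*(\alpha)\,(1+\sqrt2\,\ell^{-1/8})\,\Phi(\alpha r).\tag{5}
$$

Choose $\ell$ and a rational $\rho'$ with $\rho^*(\alpha)(1+\sqrt2\,\ell^{-1/8})<\rho'<\rho$. Computing $\varepsilon V_\ell(r)$ to a small constant accuracy gives a test with two properties. It accepts whenever $\rho'\varepsilon\Phi(\alpha r)<1$, and it accepts only if $\varepsilon\Phi(r)<1$.

If $t(\rho'\varepsilon)$ is $0$ or $\infty$, which is easy to detect, output it. Otherwise its logarithm is polynomially bounded in absolute value. Run the test on all powers $r$ of $1+\eta$ in the corresponding range, and output the least accepted value of $1/r$. By (3),
$$
t(\varepsilon)\le U\le(1+\eta)\,\alpha\,t(\rho'\varepsilon).
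$$
The right side is at most $\alpha\,t(\rho\varepsilon)$ once $(1+\eta)\rho'\le\rho$. ∎

With $\alpha=1$, inequality (5) approximates the safe radius $1/\Phi(r)$ within any factor above $\sqrt{\pi/2}$.

### 4.4. Lower bound by hiding a non-Gaussian direction

The dual form of $\Phi$ asks for a direction along which a point set has a large shifted absolute moment. The next theorem shows that a direction with any prescribed law is hard to detect.

**Theorem 3.** *Fix $\eta>0$ and a real random variable $Y$ with mean $0$ and variance $1$. There is a deterministic polynomial-time map from SAT formulas to vectors $a_1,\dots,a_N\in\mathbb Q^p$ with the following properties. Write $X_u=\langle a_i,u\rangle$ with $i$ uniform in $[N]$. Then $\mathbb E|X_u|\le2\|u\|$ for all $u$, and:*

- *If the formula is satisfiable, some $u$ with $\|u\|\le1$ has $|\mathbb E\phi(X_u)-\mathbb E\phi(Y)|\le\eta$ for all $1$-Lipschitz $\phi$.*
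- *Otherwise, every $u$ with $\|u\|\le1$ has $\mathbb E\phi(X_u)\le\mathbb E\phi(G)+\eta$ for all convex $1$-Lipschitz $\phi$.*

The usual dictatorship test [5, 10] queries one Label Cover vertex. On an unsatisfiable instance it produces a mixture of Gaussians whose variances average to at most one. This suffices for $\phi=|\cdot|$. With a large shift, however, a vector gains by concentrating on few vertices.

Our test equalizes the variance by averaging over many tuples of vertices. Any two tuples share exactly one position. This overlap is too small to spoil the averaging, but it forces a central limit theorem unless the shared vertex has a dominant label. The proof is in Appendix A.3.

**Lemma 3.** *Fix $\kappa\in[0,1)$, $\sigma=\sqrt{1-\kappa^2}$, $\alpha,\rho\ge1$, and rationals $\lambda>0$ and $\varepsilon>1$ such that*
$$
\rho\varepsilon\,\mathbb E|\kappa+\alpha\sigma G|<1 .
$$
*It is NP-hard to distinguish $\lambda\le t(\varepsilon)<\infty$ from $t(\rho\varepsilon)<\lambda/\alpha$. This holds for saliency maps of two-class quadratic classifiers with $T\le\varepsilon(\kappa+3\lambda)\|g\|$ and with constant label on the box of radius $\rho\varepsilon$.*

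The proof is in Appendix A.4. The value of $\varepsilon$ is only a normalization, since the input can be rescaled.

*Proof of Theorem 1, part 2.* Let $\beta=1/\rho^*(\alpha)$, and let $z\ge0$ attain the minimum defining $\rho^*(\alpha)$. Write $\mu=\mu(z)$ and $I=I(\mu)$. Stationarity gives $\mu=\alpha^2zI$.

Put $\kappa=\mu/\beta$ and $\sigma=\alpha I/\beta$. Then $\kappa^2+\sigma^2=1$ and $\kappa/(\alpha\sigma)=z$. By (2),
$$
\kappa\le\mathbb E|\kappa+\alpha\sigma G|=\kappa\mu+\alpha\sigma I=\beta .
$$
Since $\rho\beta<1$, Lemma 3 applies with any rational $\varepsilon\in(1,1/(\rho\beta))$. As $\varepsilon\kappa<1$, a small $\lambda$ ensures $T<\|g\|$. An $(\alpha,\rho)$-bound outputs $U\ge\lambda$ in the first case of the lemma and $U<\lambda$ in the second. ∎

*Remark.* Fix a small rational $\gamma$, and repeat the vectors of Theorem 3 so that $\gamma N$ is an integer. Then
$$
\max_{|A|=\gamma N}\Big\|\frac1N\sum_{i\in A}a_i\Big\|=\max_{\|u\|\le1}\min_{s\in\mathbb R}\big[\gamma s+\mathbb E(X_u-s)_+\big].
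$$
Take $Y$ to be a standardized Bernoulli($\gamma$) variable and $\eta=\gamma$. It is then NP-hard to tell whether this quantity is at least $(1-o(1))\sqrt\gamma$ or at most $O(\gamma\sqrt{\ln(1/\gamma)})$. The vectors are centred up to rounding, so this is the resilience gap that [13] derives from the Small-Set Expansion Hypothesis.

## 5. Conclusion

For locally linear attributions under $\ell_\infty$ attacks, the curve $\rho^*$ separates the cosine guarantees achievable in polynomial time from the NP-hard ones. It favours reporting a certified radius over a certified angle, since only the radius can always be approximated within a constant factor.

The algorithm has a large exponent near the curve and is not meant for use on images. Its output remains valid under a label constraint, but its tightness is measured against the problem without that constraint. We do not settle the points on the curve itself.

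## References

[1] S. Aaronson, S. Beigi, A. Drucker, B. Fefferman, P. Shor. The power of unentanglement. *Theory of Computing*, 2009.

[2] N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.

[3] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

[4] V. Bhattiprolu. Inapproximability of $\ell_1\to\ell_2$ subspace distortion. arXiv:2611.22531, 2026.

[5] J. Briët, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 2017.

[6] P. de Jong. A central limit theorem for generalized multilinear forms. *J. Multivariate Anal.*, 1990.

[7] A.-K. Dombrowski et al. Explanations can be manipulated and geometry is to blame. *NeurIPS*, 2019.

[8] A. Ghorbani, A. Abid, J. Zou. Interpretation of neural networks is fragile. *AAAI*, 2019.

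[9] L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, 2010.

[10] V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms*, 2016.

[11] A. Harrow, A. Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimization. *J. ACM*, 2013.

[12] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.

[13] S. B. Hopkins, J. Li. How hard is robust mean estimation? *COLT*, 2019.

[14] Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 1998.

[15] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[16] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[17] M. Sundararajan, A. Taly, Q. Yan. Axiomatic attribution for deep networks. *ICML*, 2017.

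[18] F. Wang, A. W.-K. Kong. Exploiting the relationship between Kendall's rank correlation and cosine similarity for attribution protection. *NeurIPS*, 2022.

[19] F. Wang, A. W.-K. Kong. A practical upper bound for the worst-case attribution deviations. *CVPR*, 2023. arXiv:2303.00340.

[20] F. Wang, A. W.-K. Kong. Certified $\ell_2$ attribution robustness via uniformly smoothed attributions. arXiv:2405.06361, 2024.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

This is the variance argument of [3, 16]. Assume $c\ne0$, and put $w_i=|c_i|/\|c\|_1$. Let $\Gamma(S)=\mathbb E_s\sum_iw_i\Sigma^s_{ii}\in[0,1]$.

If $|S|<\ell$, then $L$ induces a genuine distribution on each set $S\cup\{i,j\}$ of coordinates. Conditioning on $\delta_j$ lowers the expected variance of $\delta_i$ by at least $(\Sigma^s_{ij})^2$. Hence adding some $j$ to $S$ lowers $\Gamma$ by at least
$$
\mathbb E_s\sum_{i,j}w_iw_j(\Sigma^s_{ij})^2 .
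$$
Starting from $S=\emptyset$, this quantity cannot exceed $1/\ell$ for $\ell$ successive steps. For a set where it is at most $1/\ell$, Jensen's inequality gives the claim. ∎

### A.2. Proof of Lemma 2

Put $\delta_i=\mu_i$ when $\sigma_i=0$. For the other indices, take jointly normal standard variables $G_i$ with correlations $R_{ij}=\Sigma_{ij}/(\sigma_i\sigma_j)$. Let $z_i$ satisfy $\mu(z_i)=\mu_i$, and set
$$
\theta_i=\frac{\lambda\sigma_i}{I(\mu_i)}\le1,\qquad
\delta_i=(1-\theta_i)\mu_i+\theta_i\,\mathrm{sign}(G_i+z_i)\in[-1,1].
$$
Then $\delta_i$ has mean $\mu_i$ and first Hermite coefficient $\lambda\sigma_i$.

If $h_{ik}$ are its normalized Hermite coefficients, then $\mathrm{Cov}(\delta_i,\delta_j)=\sum_{k\ge1}h_{ik}h_{jk}R_{ij}^k$. Each term is a positive semidefinite matrix, by the Schur product theorem. Keeping only $k=1$ gives
$$
\mathbb E\|B\delta\|^2\ge\|B\mu\|^2+\lambda^2\langle P,\Sigma\rangle .
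$$

By (1), $\mathrm{Var}\,\delta_i\le2\theta_i(1-|\mu_i|)\le2\sigma_i$. The same expansion then gives
$$
|\mathrm{Cov}(\delta_i,\delta_j)|\le2|R_{ij}|\sqrt{\sigma_i\sigma_j}\le2|\Sigma_{ij}|^{1/2}.
$$
So $\langle c,\delta\rangle$ has standard deviation at most $e(\Sigma)$.

Finally, $0\le r\|B\delta\|\le\Phi(r)-\langle c,\delta\rangle$ holds pointwise. Taking $L^2$ norms proves the lemma. ∎

### A.3. Proof of Theorem 3

Write $W_1$ for the Wasserstein distance, the largest difference of expectations over $1$-Lipschitz functions. We use four published results.

**(F1) Smooth Label Cover** [10, 5]. An instance is a regular graph $(V,E)$ with a map $\pi_{e,v}:[R]\to[R']$ for each edge $e$ and endpoint $v$. A labeling $\Lambda:V\to[R]$ satisfies $e=vv'$ if $\pi_{e,v}(\Lambda(v))=\pi_{e,v'}(\Lambda(v'))$. For all $\zeta,\theta>0$ there are constants $R,R'$, and a constant $D$ depending only on $\zeta$, for which it is NP-hard to distinguish satisfiable instances from those where no labeling satisfies more than a $\zeta$ fraction of the edges. The instances have three further properties:

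- For every $v$ and $i\ne i'$, at most a $\theta$ fraction of the edges at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$.
- Every fibre of every $\pi_{e,v}$ has size at most $D$.
- Any $\nu$ fraction of the vertices spans at least a $\nu^2/2$ fraction of the edges.

**(F2)** [12] Let $\omega$ be a symmetric square-integrable function of $M$ i.i.d. variables. Two evaluations of $\omega$ that share exactly $M'$ variables have covariance at most $(M'/M)\,\mathrm{Var}\,\omega$.

**(F3) Bonami's lemma** [15]. A polynomial $Z$ of degree at most $J$ in independent uniform signs satisfies $\mathbb EZ^4\le9^J(\mathbb EZ^2)^2$.

**(F4)** [9] For independent uniform signs $\xi_i$ and a nonzero real vector $w$,
$$
W_1\Big(\sum_iw_i\xi_i,\ \|w\|G\Big)\le\frac{\|w\|_3^3}{\|w\|^2}\le\|w\|_\infty .
$$

We prove the theorem with errors $O(\eta)$, which suffices.

**Step 1: the base subspace.** This step follows [5]. Let $\mathcal H$ be the space of maps $w:V\to\mathbb R^R$, with $\|w\|^2=\mathbb E_v\|w(v)\|^2$. Let $\mathcal W\subseteq\mathcal H$ be defined by the equations
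$$
\sum_{i\in\pi_{e,v}^{-1}(j)}w(v)_i=\sum_{i\in\pi_{e,v'}^{-1}(j)}w(v')_i\qquad(e=vv'\in E,\ j\in[R']).
$$
A satisfying labeling $\Lambda$ gives the unit vector $\psi(v)=e_{\Lambda(v)}$ in $\mathcal W$. We claim that for any $\tau>0$, suitable $\zeta$ and $\theta$ ensure that in the unsatisfiable case
$$
\mathbb E_v\|w(v)\|_\infty\le\tau\|w\|\qquad\text{for all }w\in\mathcal W.\tag{6}
$$

Suppose a unit vector $w$ violates (6). Put $s=\tau/4$ and
$$
V_0=\{v:\ \|w(v)\|_\infty\ge s,\ \|w(v)\|\le1/s\}.
$$
Vertices outside $V_0$ contribute at most $2s$ to the expectation. Those inside contribute at most $(|V_0|/|V|)^{1/2}$. So $|V_0|\ge4s^2|V|$, and $V_0$ spans at least an $8s^4$ fraction of the edges.

For $v\in V_0$, call a label $i$ *large* if $|w(v)_i|\ge s/2$, and *visible* if $|w(v)_i|\ge s/(4D)$. There are at most $4/s^4$ large labels and at most $16D^2/s^4$ visible ones. If $\theta$ is small in terms of $s$ and $D$, then at least a $4s^4$ fraction of all edges lie inside $V_0$ and have both maps injective on visible labels.

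Consider such an edge $vv'$. The fibre containing the largest coordinate of $w(v)$ has a sum of magnitude at least $3s/4$. The matching fibre at $v'$ has the same sum. It contains at most one visible label, and its other labels contribute at most $s/4$. It therefore contains a large label.

Choosing a uniformly random large label at each vertex of $V_0$ thus satisfies at least an $s^{12}/4$ fraction of the edges in expectation. Taking $\zeta<s^{12}/4$ proves (6).

**Step 2: the construction.** We will choose constants in the order $J,n_1,K,\tau$, with $n_1>J$. Put $n_{i+1}=n_i^{2J+2}$ and $k=n_K$.

For each $n\in\{n_1,\dots,n_K\}$, fix sets of positions $S_1,\dots,S_n$ as follows. Each pair of sets shares one position that belongs to no other set. Each set is then padded with private positions to size $k$. For $A\subseteq[n]$, let $S_A=\bigcup_{l\in A}S_l$. If $|A|=j$, then
$$
|S_A|=k_j:=jk-\tbinom j2,
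$$
which does not depend on $n$.

Let $\mathcal U=\bigoplus_{j=1}^J\mathrm{Sym}^{k_j}(\mathcal W)$. A component $u_j$ of $u\in\mathcal U$ is a function $u_j(\mathbf v;b)$ of $\mathbf v\in V^{k_j}$ and $b\in[R]^{k_j}$. It is invariant under permutations of the positions, and it lies in $\mathcal W$ as a function of any one position. The function
$$
\omega_j(\mathbf v)=\sum_bu_j(\mathbf v;b)^2
$$
is symmetric and has mean $\|u_j\|^2$.

Draw $n$ uniformly from $\{n_1,\dots,n_K\}$. Draw an independent uniform vertex at each position, and call the result $\mathbf v$. Draw independent uniform signs $\xi_l(b)$ for $l\in[n]$ and $b\in[R]^{S_l}$. Define
$$
X_u=\sum_{\substack{A\subseteq[n]\\1\le|A|\le J}}\ \sum_{b\in[R]^{S_A}}C(A,b)\prod_{l\in A}\xi_l(b|_{S_l}),
\qquad
C(A,b)=\binom n{|A|}^{-1/2}u_{|A|}(\mathbf v|_{S_A};b).
$$
Distinct pairs $(A,b)$ give distinct monomials. Given $(n,\mathbf v)$, the variable $X_u$ therefore has mean zero and variance
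$$
Q=\sum_{j=1}^J\binom nj^{-1}\sum_{|A|=j}\omega_j(\mathbf v|_{S_A}).
$$
For each $n$ we have $\mathbb E_{\mathbf v}Q=\|u\|^2$.

The sample space has size $|V|^{O(1)}$. We make it uniform by always drawing as many vertices and signs as could be needed. Identify $\bigoplus_j\mathcal H^{\otimes k_j}$ with a Euclidean space $\mathbb R^p$, and extend $u\mapsto X_u$ to it by orthogonal projection onto $\mathcal U$. Each sample point then defines a vector $a_i\in\mathbb R^p$.

In polynomial time we can compute rational vectors within distance $\min(\eta,1)$ of the $a_i$. They satisfy $\mathbb E|X_u|\le2\|u\|$, and the rounding adds at most $\eta$ to each error. It remains to analyse the exact $X_u$ for $u\in\mathcal U$ with $\|u\|\le1$.

**Step 3: the satisfiable case.** Represent $Y$ in law as $\sum_{j\ge1}h_j\mathrm{He}_j(G)/\sqrt{j!}$, where $\mathrm{He}_j$ are the Hermite polynomials and $\sum_jh_j^2=1$. Choose $J$ so that the terms beyond $J$ have $L^2$ norm at most $\eta$.

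Take $u_j=h_j\psi^{\otimes k_j}$. For each $A$ only one $b$ contributes, and
$$
X_u=\sum_{j\le J}h_j\binom nj^{-1/2}E_j ,
$$
where $E_j$ is the $j$-th elementary symmetric polynomial in $n$ independent signs.

We have $E_1E_j=(j+1)E_{j+1}+(n-j+1)E_{j-1}$. By induction, $\binom nj^{-1/2}E_j$ is a polynomial in $E_1/\sqrt n$ whose coefficients tend to those of $\mathrm{He}_j/\sqrt{j!}$. By the central limit theorem, the displayed sum converges in law to the truncated Hermite series. Its second moment is at most one, so it also converges in $W_1$. Hence $W_1(X_u,Y)\le2\eta$ once $n_1$ is large.

**Step 4: the variance rarely exceeds one.** Split each $\omega_j$ into three parts, according to whether its value lies in
$$
[0,\sqrt n],\qquad(\sqrt n,\,n^{J+1}],\qquad\text{or}\qquad(n^{J+1},\infty).
$$
Write $Q=Q_{\rm lo}+Q_{\rm mid}+Q_{\rm hi}$ accordingly.

The middle intervals of the $K$ values of $n$ are disjoint, and the law of $\omega_j$ does not depend on $n$. Hence $\mathbb EQ_{\rm mid}\le1/K$.

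Now fix $n$. Markov's inequality and a union bound give
$$
\Pr[Q_{\rm hi}\ne0]\le\sum_j\binom nj\frac{\|u_j\|^2}{n^{J+1}}\le\frac1n .
$$
By Cauchy–Schwarz, $\mathbb E\sqrt{Q_{\rm hi}}\le n^{-1/2}$.

The low part of $\omega_j$ is symmetric and has variance at most $\sqrt n$. Two independent uniform $j$-sets $A,A'$ meet with probability at most $j^2/n$. If they are disjoint, then $|S_A\cap S_{A'}|=j^2$, so (F2) bounds the correlation by $j^2/k_j\le j^2/n$. The $j$-th term of $Q_{\rm lo}$ thus has variance at most $2J^2/\sqrt n$. Since $\mathbb EQ_{\rm lo}\le1$,
$$
\mathbb E\big(\sqrt{Q_{\rm lo}}-1\big)_+\le\mathbb E|Q_{\rm lo}-\mathbb EQ_{\rm lo}|\le\sqrt2\,J^2n^{-1/4}.
$$

The square root is subadditive. For large $n_1$ and $K$ we conclude that
$$
\mathbb E\big(\sqrt Q-1\big)_+\le K^{-1/2}+3J^2n_1^{-1/4}\le\eta.\tag{7}
$$

**Step 5: no label carries much weight in the unsatisfiable case.** Given $(n,\mathbf v)$, define
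$$
\iota=\max_{o,\,i}\ \sum_{A:\,o\in S_A}\ \sum_{b:\,b_o=i}C(A,b)^2,
$$
where $o$ ranges over positions and $i$ over labels.

Fix $A$ with $|A|=j$, a position $o\in S_A$, and the vertices $\mathbf v'$ at the other positions of $S_A$. Take independent standard normal variables $G_{b'}$, indexed by the labels of those other positions, and put
$$
w(v)_i=\sum_{b'}u_j(v,\mathbf v';i,b')\,G_{b'} .
$$
Then $w\in\mathcal W$, and for each $v$,
$$
\mathbb E_G\|w(v)\|_\infty\ge\sqrt{2/\pi}\,\max_i\Big(\sum_{b'}u_j(v,\mathbf v';i,b')^2\Big)^{1/2}.
$$
Also $\mathbb E_{\mathbf v',G}\|w\|^2=\|u_j\|^2\le1$. By (6), the maximum on the right has expectation at most $2\tau$ over $(v,\mathbf v')$.

The sum of these maxima over all pairs $(A,o)$ is at least $\sqrt\iota$. There are at most $2^kk^2$ pairs, so
$$
\mathbb E\sqrt\iota\le2^{k+1}k^2\tau.\tag{8}
$$

**Step 6: a central limit theorem.** We use a martingale argument in the spirit of [6]. Fix $(n,\mathbf v)$. Group the terms of $X_u$ by $l=\max A$:
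$$
X_u=\sum_{l=1}^n\Delta_l,\qquad\Delta_l=\sum_{b\in[R]^{S_l}}\xi_l(b)\,Z_l(b).
$$
Here $Z_l(b)$ is a polynomial of degree less than $J$ in the signs $\xi_1,\dots,\xi_{l-1}$.

Put $q_l(b)=\mathbb EZ_l(b)^2$ and $q_l=\sum_bq_l(b)$, so that $\sum_lq_l=Q$. For every $o\in S_l$ and every label $i$, the definition of $\iota$ gives $\sum_{b:\,b_o=i}q_l(b)\le\iota$.

The polynomial $Z_l(b)$ involves a sign $\xi_{l'}(b')$ only if $b'$ agrees with $b$ at the common position of $S_l$ and $S_{l'}$. Hence $Z_l(b)$ and $Z_l(\tilde b)$ are independent whenever $b$ and $\tilde b$ differ at every position. For fixed $b$, the remaining $\tilde b$ have total weight $\sum q_l(\tilde b)\le k\iota$. By (F3) and Cauchy–Schwarz, the vector $Z_l=(Z_l(b))_b$ satisfies
$$
\mathrm{Var}\,\|Z_l\|^2\le9^Jk\,\iota\,q_l,\qquad
\mathbb E\|Z_l\|_\infty^4\le\sum_b\mathbb EZ_l(b)^4\le9^J\iota\,q_l .
$$

Replace $\Delta_n,\Delta_{n-1},\dots,\Delta_1$, in this order, by independent normal variables of variances $q_n,\dots,q_1$. At step $l$, condition on the earlier signs and on the normal variables already inserted. By (F4), and since $|\sqrt a-\sqrt b|\le|a-b|^{1/2}$, this step costs at most
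$$
\mathbb E\|Z_l\|_\infty+\mathbb E\big|\|Z_l\|-\sqrt{q_l}\big|\le2\,(9^Jk\,\iota\,Q)^{1/4}
$$
in $W_1$.

Now average over $(n,\mathbf v)$. By Cauchy–Schwarz, $\mathbb E(\iota Q)^{1/4}\le(\mathbb E\sqrt\iota)^{1/2}$. The constants $J$ and $k$ were fixed before $\tau$. By (8), a small enough $\tau$ therefore gives $W_1(X_u,\sqrt Q\,G)\le\eta$, with $G$ independent of $Q$.

For a convex $1$-Lipschitz $\phi$, the function $s\mapsto\mathbb E\phi(sG)$ is even, convex and $1$-Lipschitz. It is therefore nondecreasing for $s\ge0$. Using (7),
$$
\mathbb E\phi(X_u)\le\mathbb E\phi(G)+\mathbb E\big(\sqrt Q-1\big)_++\eta\le\mathbb E\phi(G)+2\eta .\qquad∎
$$

### A.4. Proof of Lemma 3

Choose $Y$ so that $\kappa+\sigma Y$ is a random sign of mean $\kappa$. Then $Y$ has mean $0$ and variance $1$. Apply Theorem 3 with a small $\eta$.

Take nonnegative rationals $\kappa'\le\kappa$ and $\sigma'\le\sigma$ within $\eta$ of $\kappa$ and $\sigma$. Let $c_0=(\kappa'/N)\mathbf 1$, and let $B_0$ have columns $\lambda\sigma'a_i/N$. Then $\|B_0\|_{\infty\to2}\le2\lambda$. The function $\Phi_0$ of the pair $(B_0,c_0)$ satisfies
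$$
\Phi_0(r/\lambda)=\max_{\|u\|\le1}\mathbb E|\kappa'+r\sigma'X_u| .
$$
Theorem 3 therefore gives
$$
\begin{aligned}
\Phi_0(1/\lambda)&\ge1-O(\eta)&&\text{if the formula is satisfiable},\\
\Phi_0(\alpha/\lambda)&\le\mathbb E|\kappa+\alpha\sigma G|+O(\alpha\eta)&&\text{otherwise}.
\end{aligned}\tag{9}
$$

To realize this pair by a classifier, use features $(s,w,\xi)\in\mathbb R\times\mathbb R^p\times\mathbb R^{N\times M}$. Let $\bar\xi\in\mathbb R^N$ be the vector of row averages of $\xi$. The first logit is
$$
q(s,w,\xi)=s\,(1-\langle c_0,\bar\xi\rangle)+w^\top B_0\bar\xi .
$$
The second logit is a constant below the minimum of $q$ on the box of radius $\rho\varepsilon$. The sample is the origin, where $g=e_1$.

The gradient of $q$ is affine, and its first two blocks are $1-\langle c_0,\bar\xi\rangle$ and $B_0\bar\xi$. Its third block has norm $\|B_0^\top w-sc_0\|/\sqrt M$. On the unit box this is at most $(2\lambda\sqrt p+1)/\sqrt M$, which is at most $\eta\lambda$ for a polynomially large $M$.

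The vector $\bar\xi$ ranges over all of $[-1,1]^N$ on the unit box. The classifier thus satisfies
$$
\Phi_0(r)\le\Phi(r)\le\Phi_0(r)+r\eta\lambda,\qquad\|c\|_1=\kappa',\qquad T\le\varepsilon(\kappa+3\lambda).
$$
For small $\eta$, (9) gives $\varepsilon\Phi(1/\lambda)>1$ in the satisfiable case and $\rho\varepsilon\Phi(\alpha/\lambda)<1$ otherwise. Now apply (3). Finally, $t(\varepsilon)$ is finite because $\varepsilon\kappa\le\varepsilon\,\mathbb E|\kappa+\alpha\sigma G|<1$. ∎

### A.5. Proof of Corollary 1

Take a large integer $\lambda$, and put $\alpha=\lambda^2$ and $\rho=1<\rho^*(\alpha)$. Choose $\kappa$ and $\varepsilon$ as in the proof of Theorem 1, part 2. By Lemma 3 it is NP-hard to distinguish $t(\varepsilon)\ge\lambda$ from $t(\varepsilon)<1/\lambda$. This proves the claim for saliency maps.

For the other two methods, let $h=1/(2\varepsilon)$ and $F(x)=h\,q((x-\mathbf 1)/h)$, with $q$ from Appendix A.4. Input\*gradient for the logit $F$ is the elementwise product $x\odot\nabla F(x)$. Since $F$ is quadratic, this is also the integrated gradients attribution of the quadratic logit $\langle x,\nabla F(x)\rangle$. In both cases the second logit is again a low constant.

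Use the sample $\mathbf 1$ and radius $1/2$. At $\mathbf 1+h\delta$ with $\|\delta\|_\infty\le\varepsilon$, the attribution is $\nabla q(\delta)$ with each coordinate multiplied by a number in $[1/2,3/2]$. The unperturbed attribution is $e_1$, so each tangent changes by a factor of at most $3$. Taking $\lambda$ large finishes the proof. ∎

### A.6. Proof of Theorem 2

**Lower bound.** Let $\gamma$ be small, and put
$$
\kappa=1-\gamma-\gamma^2,\qquad\sigma=\sqrt{1-\kappa^2},\qquad z=\sqrt{2\ln(1/\gamma)},\qquad\alpha=\frac\kappa{\sigma z}.
$$
Then $\alpha=(1+o(1))/(2\sqrt{\gamma\ln(1/\gamma)})$. By (2),
$$
\mathbb E|\kappa+\alpha\sigma G|\le\kappa+\gamma/z\le\kappa+\gamma/2 .
$$
Lemma 3 therefore applies with $\rho=1$ and any rational $\varepsilon\in(1,(1-\gamma)/\kappa)$. For small $\lambda$, its instances satisfy $T\le(1-\gamma)\|g\|$. Hence $\alpha^*(\gamma)\ge\alpha$.

**Upper bound.** Rescale so that $\varepsilon=1$, and flip coordinates of $\delta$ so that $c\ge0$. Then $\|c\|_1\le T/\|g\|\le1-\gamma$.

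Let $\lambda=\sqrt\gamma\,\ln(1/\gamma)$, and let $z_0>0$ satisfy $I(\mu(z_0))=\lambda^2$. Then $z_0\sim\sqrt{2\ln(1/\gamma)}$. Put
$$
\alpha_0=\frac3\lambda+\frac1{z_0\sqrt{2\gamma}},\qquad\alpha=\alpha_0+2=\frac{1+o(1)}{2\sqrt{\gamma\ln(1/\gamma)}} .
$$
Choose $\ell$ with $\sqrt2\,\ell^{-1/8}\le\gamma\lambda/2$. We show that
$$
\Phi(\alpha r)<1\ \Longrightarrow\ V_\ell(r)\le1-\frac\gamma{2\alpha}.\tag{10}
$$
Given (10), the search in the proof of Theorem 1, part 1, applies with $\rho'=1$. It yields a $((1+\eta)\alpha,1)$-bound for every $\eta>0$.

To prove (10), scale $B$ so that $r=1$. Fix a conditional pair $(m,\Sigma)$, and put
$$
\sigma_i=\sqrt{1-m_i^2},\qquad b=\sum_ic_i(1-m_i),\qquad D=1-\langle c,m\rangle\ge\gamma+b .
$$
Choose $\mu_i\in[0,1]$ with $I(\mu_i)=\lambda\sigma_i$. The two inequalities in (1) cover two cases:

- If $\sigma_i\le\lambda$, then $\mu_i\ge\mu(z_0)$, and so $1-\mu_i\le\lambda\sigma_i/z_0$.
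- If $\sigma_i>\lambda$, then $1-\mu_i\le\sqrt{\pi/2}\,\sigma_i^2\le3(1-m_i)$.

By Cauchy–Schwarz, $\sum_ic_i\sigma_i\le\sqrt{2b}\le D/\sqrt{2\gamma}$. Therefore
$$
1-\langle c,\mu\rangle\le(1-\|c\|_1)+3b+\frac{\lambda D}{z_0\sqrt{2\gamma}}\le\lambda\alpha_0D .
$$

Lemma 2 at radius $\alpha$ now gives $\alpha\sqrt{\langle P,\Sigma\rangle}\le\alpha_0D+e(\Sigma)/\lambda$. Since $m$ lies in the box, we also have $\alpha\|Bm\|\le D$. Adding these bounds,
$$
\mathrm{val}_1(m,\Sigma)\le\frac{(\alpha-1)D}\alpha+\frac{e(\Sigma)}{\alpha\lambda}+1-D\le1-\frac\gamma\alpha+\frac{e(\Sigma)}{\alpha\lambda}.
$$
Averaging over $s$ with the set of Lemma 1 proves (10). ∎
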